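# Restricted resolvents slow down the monotone projection algorithm: a sharp N^{-1/4} bound for two convex functions at constant step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone projection algorithm of Zhang and Cho solves its equilibrium subproblems on the current shrinking set instead of the original feasible set. We determine the cost of this restriction in Hilbert spaces, for a fixed step size, with accuracy measured by the least resolvent residual among the first $N$ iterates. For convex minimization problems with a common solution, the worst case is exactly of order $N^{-1/4}$, whereas the unrestricted method guarantees $O(N^{-1/2})$. The lower bound is attained by two polyhedral functions on $\mathbb R^{N+3}$, and it holds on the whole convex hull of the iterates. Two problems are necessary: for a single monotone equilibrium problem the restricted method also achieves $O(N^{-1/2})$.

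*Keywords:* Equilibrium problem, monotone projection algorithm, restricted resolvent, iteration complexity, lower bound.

*2020 MSC:* 47J25, 90C25, 90C60.

## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. The metric projection onto a closed convex set $K$ is denoted by $P_K$, and its normal cone by $N_K$. The equilibrium problem [4] for $G:C\times C\to\mathbb R$ asks for a point $\bar x\in C$ with
$$G(\bar x,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solutions form the set $Sol(G)$. Every bifunction below is assumed to have the usual four properties:

(R-1) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$ for $x,y,z\in C$;

(R-2) $G(x,y)\le-G(y,x)$ for $x,y\in C$;

(R-3) each function $G(x,\cdot)$ is convex and lower semicontinuous;

(R-4) $G$ vanishes on the diagonal.

If $G(x,y)=f(y)-f(x)$ with $f:C\to\mathbb R$ convex and lower semicontinuous, we call (1.1) a *convex minimization problem*.

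Let $K\subset C$ be nonempty, closed and convex, and let $r>0$. By [4, 6], for each $x\in H$ there is exactly one $u\in K$ with
$$rG(u,y)+\langle y-u,u-x\rangle\ge0,\quad\forall y\in K.\tag{1.2}$$
We write $u=S^K_rx$ and call $S_r^K$ the resolvent *restricted* to $K$. The ordinary resolvent is $S_r=S^C_r$.

Now let $\{G_i\}_{i\in\Lambda}$ be a family of bifunctions, with resolvents $S^K_{i,r}$. We always suppose that $F=\bigcap_{i\in\Lambda}Sol(G_i)$ is nonempty. Zhang and Cho [14] proposed a monotone projection algorithm for such a family together with a family of mappings in a Banach space. In a Hilbert space, with identity mappings, it reads [14, Corollary 2.5]
$$\begin{cases}x_1\in C,\quad C_1=C,\\ u_{(n,i)}=S^{C_n}_{i,r_{(n,i)}}x_n,\\ C_{n+1}=\{z\in C_n:\|z-u_{(n,i)}\|\le\|z-x_n\|,\ \forall i\in\Lambda\},\\ x_{n+1}=P_{C_{n+1}}x_1.\end{cases}\tag{1.3}$$
For each $i$, the step sizes $r_{(n,i)}$ are bounded away from zero. After multiplying $G_i$ by a constant, we may and do assume $r_{(n,i)}\ge1$.

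The distinctive feature of (1.3), present in all the convergence statements of [14], is that the subproblems are posed on $C_n$. Posing them on $C$ gives the *unrestricted method*. This is the shrinking projection method of Takahashi, Takeuchi and Kubota [12] applied to resolvents; see also [2, 10]. To compare the two methods, put
$$\rho_i(x)=\|x-S_{i,1}x\|,\qquad\rho(x)=\sup_{i\in\Lambda}\rho_i(x),\qquad R=\operatorname{dist}(x_1,F).$$
The *residual* $\rho$ vanishes exactly on $F$. By the standard estimates in Lemmas 1.2 and 1.3 below, the unrestricted method always satisfies
$$\min_{n\le N}\rho(x_n)\le2RN^{-1/2}.\tag{1.4}$$

We show that no bound of this order holds for (1.3). With unit step sizes, the worst-case number of iterations needed to reach $\rho(x_n)\le\varepsilon$, over all dimensions, is

- of exact order $(R/\varepsilon)^4$ for two or more convex minimization problems (Theorems 2.1 and 2.2);
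- $O((R/\varepsilon)^2)$ for one arbitrary bifunction (Theorem 2.4).

An upper bound for families needs some hypothesis beyond (R-1)–(R-4). Without one, (1.3) can converge to a point outside $F$, contrary to the statement in [14] (Example 2.5).

*Remark* 1.1. We know of no published complexity estimate for (1.3). The nearest lower bounds are those of Pang [8] for Haugazeau's method, which keeps only two half-spaces, and the oracle bound of order $N^{-1}$ of Park and Ryu [9] for fixed point residuals. In view of (1.4), our slower order is caused by the restriction and not by the difficulty of the problem class.

Our construction uses two familiar devices: one new coordinate per iteration, as in Nemirovsky and Yudin [7], and convex interpolation by a maximum of affine functions, as in [13]. The proof of Theorem 2.4 compares the iterates with Browder's regularization path [5]. It also keeps a ball inside all the cuts, a standard idea for cutting plane methods which Soleymani, Farina and Jaillet [11] recently applied to unrestricted resolvents.

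Following [1], we associate with $G$ the operator
$$Ax=\{\omega\in H:G(x,y)\ge\langle\omega,y-x\rangle,\ \forall y\in C\},\quad x\in C.$$
It is monotone by (R-2), its zeros are the points of $Sol(G)$, and $u=S_rx$ holds if and only if $(x-u)/r\in Au$. Two standard lemmas will be used.

**Lemma 1.2.** *The mappings $S_r$ and $I-S_r$ are nonexpansive, and the fixed point set of $S_r$ is the closed convex set $Sol(G)$. For $r\ge1$,*
$$\|x-S_1x\|\le\|x-S_rx\|\le r\|x-S_1x\|.$$

*Proof.* The first sentence follows from [6], where $S_r$ is shown to be firmly nonexpansive. Put $v=x-S_rx$ and $w=x-S_1x$. Monotonicity gives $\langle v/r-w,w-v\rangle\ge0$, and hence $(\|v\|-\|w\|)(\|v\|/r-\|w\|)\le0$. □

**Lemma 1.3** (cf. [2, 12]). *Consider either (1.3) or the unrestricted method. Put $p=P_Fx_1$, $\sigma_n=\|x_n-x_1\|^2$ and $\delta_n=\sup_i\|u_{(n,i)}-x_n\|$. Then $F\subset C_n$ for all $n$, and:*

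(1) $0\le-r_{(n,i)}G_i(u_{(n,i)},p)\le\langle p-u_{(n,i)},u_{(n,i)}-x_n\rangle\le R\delta_n$;

(2) $\|z-x_n\|^2\le\|z-x_1\|^2-\sigma_n$ *for* $z\in C_n$;

(3) $\delta_n^2\le4(\sigma_{n+1}-\sigma_n)$ *and* $\sum_n\delta_n^2\le4R^2$;

(4) *if $\inf_n\rho(x_n)=0$, then $x_n\to p$ strongly.*

*Proof.* Suppose $F\subset C_n$ and let $q\in F$. By (R-2), $G_i(u_{(n,i)},q)\le0$. Taking $y=q$ in (1.2) gives the first two inequalities of (1) with $q$ in place of $p$. They imply $\|q-u_{(n,i)}\|\le\|q-x_n\|$, so $F\subset C_{n+1}$.

Statement (2) is the projection inequality. With $z=p$ it gives $\sigma_n\le R^2$ and $\|p-x_n\|\le R$, which completes (1). Since $x_{n+1}\in C_{n+1}$, we have $\delta_n\le2\|x_{n+1}-x_n\|$, and (3) follows from (2).

By (2), $\{x_n\}$ is a Cauchy sequence. If $\inf_n\rho(x_n)=0$, the continuous function $\rho$ vanishes at some point of the compact closure of $\{x_n\}$. That point belongs to $F$ and lies within distance $R$ of $x_1$, so it is $p$. Thus $\sigma_n\uparrow R^2$, and (2) gives $x_n\to p$. □

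We shall often write a cut in its linear form: if $d=u-x$, then
$$\|z-u\|\le\|z-x\|\iff\langle d,z-x\rangle\ge\tfrac12\|d\|^2.\tag{1.5}$$

## 2. Main results

**Theorem 2.1.** *Let $N\ge4$, $1\le b\le\sqrt N$ and $\Lambda=\{1,2\}$. Let step sizes $r_{(n,i)}\in[1,b]$, $n\le N$, be given, with $r_{(n,2)}$ nondecreasing in $n$. Then there are polyhedral convex functions $f_1,f_2$ on $C=H=\mathbb R^{N+3}$ with a common minimizer such that the sequence (1.3), for $G_i(x,y)=f_i(y)-f_i(x)$ and $x_1=0\notin F$, satisfies*
$$\rho(z)\ge\frac{R}{153\sqrt b\,N^{1/4}},\quad\forall z\in\operatorname{conv}\{x_1,\dots,x_N\}.$$

The idea is as follows. The first cut made by $f_1$ creates a wall. The function $f_2$ then leads the iterates along this wall, displacing each of them in a new coordinate. At these points $f_1$ pushes against the wall with force $\varepsilon$, but its restricted resolvent responds only to a force of order $\varepsilon^2$. The displacements make all the later cuts of $f_1$ ineffective.

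*Proof.* Put
$$\theta=\frac1{9\sqrt N}\le\frac1{18},\qquad\eta=\frac\theta{2b}\le\frac1{36},\qquad\varepsilon=\frac{\sqrt\eta}3\le\frac1{18}.$$
Let $e,e',e'',e_2,\dots,e_{N+1}$ be an orthonormal basis, and define
$$v_n=e+\theta e_n,\qquad q_n=e'+\theta e-e_n,\qquad2\le n\le N+1.$$
These vectors are orthogonal to $e''$. For $m\ne n$ they satisfy
$$\begin{gathered}\|v_n\|^2=1+\theta^2,\qquad\langle v_n,v_m\rangle=1,\qquad\|q_n\|^2\le3,\\ \langle q_n,q_m\rangle>0,\qquad\langle q_n,v_n\rangle=0,\qquad\langle q_n,v_m\rangle=\theta.\end{gathered}\tag{2.1}$$

*Step 1. The intended iterates.* Let $s_1=0$ and
$$s_{n+1}=s_n+\Delta_n,\qquad\Delta_n=\Big(\frac34\Big)^{n-1}+\frac{2N-n}{N^2},\qquad1\le n\le N.$$
Then $1/N\le\Delta_n\le3/2$, $\Delta_N\le1$, and $1\le s_n\le11/2$ for $2\le n\le N+1$. Checking the two summands separately gives
$$\tfrac34\Delta_n\le\Delta_{n+1}\le\big(1-\tfrac1{2N}\big)\Delta_n,\qquad n<N.\tag{2.2}$$
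Define
$$y_1=0,\qquad y_n=s_nv_n+\tfrac\eta2e'',\quad2\le n\le N.$$
We shall arrange that $x_n=y_n$.

*Step 2. The function $f_2$.* Put $\gamma=\theta^2/(1+\theta^2)\le1/(81N)$. For $1\le n\le N$ let
$$a_n=2\Delta_n+2\gamma s_n,\qquad\tau_n=s_n+a_n,\qquad k_n=\frac{a_n}{r_{(n,2)}},\qquad w_n=y_n+a_nv_{n+1}.$$
Then $2\Delta_n\le a_n\le3\Delta_n$. For $n<N$ we have $a_n-a_{n+1}=2(\Delta_n-\Delta_{n+1})-2\gamma\Delta_n$, so (2.2) yields
$$\frac{\Delta_n}{2N}\le a_n-a_{n+1}\le\frac{\Delta_n}2,\qquad\tau_{n+1}-\tau_n\ge\frac{\Delta_n}2.$$
As $r_{(n,2)}$ is nondecreasing, $k_n-k_{n+1}\ge(a_n-a_{n+1})/r_{(n,2)}>0$. Consequently
$$\tfrac12(k_n-k_{n+1})(\tau_{n+1}-\tau_n)\ge\frac{\Delta_n^2}{8Nr_{(n,2)}}\ge\frac{a_nk_n}{72N}\ge\theta^2a_nk_n\ge\theta^2a_{n+1}k_{n+1}.\tag{2.3}$$

Set $c_N=0$ and $c_n=c_{n+1}+\frac12(k_n+k_{n+1})(\tau_{n+1}-\tau_n)$ for $n<N$. Define
$$\ell_n(z)=c_n-k_n\langle v_{n+1},z-w_n\rangle,\qquad f_2=\max\{0,\ell_1,\dots,\ell_N\}.$$
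By (2.1), $\langle v_{n+1},w_n\rangle=\tau_n+\theta^2a_n$ and $\langle v_{n+1},w_m\rangle\ge\tau_m$. Hence, for $m\ne n$,
$$\begin{aligned}c_m-\ell_n(w_m)&\ge c_m-c_n+k_n(\tau_m-\tau_n)-\theta^2a_nk_n\\&=\sum_{j=\min(m,n)}^{\max(m,n)-1}\Big|k_n-\frac{k_j+k_{j+1}}2\Big|(\tau_{j+1}-\tau_j)-\theta^2a_nk_n\ \ge0.\end{aligned}$$
For the last inequality, apply (2.3) to the term $j=n$ if $m>n$, and to the term $j=n-1$ if $m<n$. Since also $c_n\ge0$, we obtain $f_2(w_n)=\ell_n(w_n)$. Therefore $-k_nv_{n+1}\in\partial f_2(w_n)$, which means that
$$S_{2,r_{(n,2)}}y_n=w_n,\qquad1\le n\le N.\tag{2.4}$$

*Step 3. The function $f_1$ and a common minimizer.* Let $g_1=-\eta e''$ and, for $2\le n\le N$,
$$g_n=\eta(v_n-q_n)+\varepsilon e''=\eta\big((1-\theta)e-e'+(1+\theta)e_n\big)+\varepsilon e''.$$
Define
$$L_n(z)=\langle g_n,z-\eta e''\rangle,\qquad f_1=\max\{0,L_1,\dots,L_N\}.$$
For all $n$,
$$\|g_n\|^2\le4\eta^2+\varepsilon^2\le\tfrac29\eta\le\tfrac1{144}.\tag{2.5}$$

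Consider $z^*=8e+8e'+\eta e''$. We have $L_1(z^*)=0$ and $L_n(z^*)=-8\eta\theta$ for $n\ge2$. Moreover $c_n\le k_n(\tau_N-\tau_n)$ and $\tau_N\le s_{N+1}+2\Delta_N\le15/2$, so
$$\ell_n(z^*)\le k_n(\tau_N+\theta^2a_n-8)\le0.$$
Thus $f_1(z^*)=f_2(z^*)=0$. It follows that $z^*\in F$ and $R\le\|z^*\|\le12$.

*Step 4. The run of the algorithm.* Put $\lambda_n=r_{(n,1)}\eta\le\theta/2$. We prove by induction on $n\le N$ that $x_n=y_n$, $u_{(n,2)}=w_n$, and
$$u_{(1,1)}=\eta e'',\qquad u_{(n,1)}=y_n+\lambda_nq_n\quad(n\ge2).$$

For $n=1$ there is no restriction, and (2.4) gives $u_{(1,2)}=w_1$. All the affine pieces of $f_1$ vanish at $\eta e''$. So $\partial f_1(\eta e'')$ contains $0$ and $g_1$, and hence $g_1/r_{(1,1)}$. This gives $u_{(1,1)}=\eta e''$.

Let $n\ge2$ and assume the claim for smaller indices. We use (1.5) and the identity $s_j+\frac12(1+\theta^2)a_j=(1+\theta^2)s_{j+1}$. They show that $C_n$ is described by
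$$\begin{aligned}\langle e'',z\rangle&\ge\eta/2,\\ \langle v_j,z\rangle&\ge(1+\theta^2)s_j,&&2\le j\le n,\\ \langle q_j,z\rangle&\ge\tfrac12\lambda_j\|q_j\|^2,&&2\le j<n.\end{aligned}\tag{2.6}$$
At $y_n$, the constraints with normals $e''$ and $v_n$ hold with equality. The others hold because, for $2\le j<n$,
$$\langle v_j,y_n\rangle=s_n\ge s_j+\tfrac1N\ge(1+\theta^2)s_j,\qquad\langle q_j,y_n\rangle=\theta s_n\ge\theta\ge\tfrac32\lambda_j.$$
Hence $y_n\in C_n$ and $-y_n=-s_nv_n-\frac\eta2e''\in N_{C_n}(y_n)$. This proves $x_n=y_n$.

By (2.1), both $v_{n+1}$ and $q_n$ have a nonnegative inner product with every normal in (2.6). So $w_n$ and $u:=y_n+\lambda_nq_n$ belong to $C_n$. Together with (2.4), this gives $u_{(n,2)}=w_n$.

To identify $u_{(n,1)}$, note that for $m\ge2$, $m\ne n$,
$$L_n(u)-L_m(u)=\eta(1+\theta)(\theta s_n-\lambda_n)>0.$$
Also
$$L_n(u)=\eta\Big((1+\theta^2)s_n-\lambda_n\|q_n\|^2-\frac\varepsilon2\Big)\ge\frac89\eta>\frac{\eta^2}2=L_1(u)>0.$$
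Thus $g_n\in\partial f_1(u)$. Since $q_n$ is orthogonal to $e''$ and $v_n$, the two corresponding constraints remain active at $u$. Therefore
$$y_n-u-r_{(n,1)}g_n=-\lambda_nv_n-r_{(n,1)}\varepsilon e''\in N_{C_n}(u).$$
This implies (1.2) with $K=C_n$. So $u_{(n,1)}=u$, and the induction is complete.

*Step 5. The residual.* Let $z\in\operatorname{conv}\{y_1,\dots,y_N\}$. All coordinates of $z$ are nonnegative, and $\langle e',z\rangle=0$.

Suppose first that $\langle e,z\rangle\le1/2$. Then $\|z\|\le\frac12\sqrt{1+\theta^2}+\frac\eta2\le1$. With $r=r_{(1,2)}$, formula (2.4) gives $\|S_{2,r}0\|\ge a_1\ge2$. Lemma 1.2 now yields $\|z-S_{2,r}z\|\ge1$ and $\rho_2(z)\ge1/b$. Since
$$\varepsilon^2=\frac1{162\,b\sqrt N}\le\frac1{b^2},$$
we get $\rho_2(z)\ge\varepsilon$.

Suppose next that $\langle e,z\rangle\ge1/2$. Then $L_2(z)\ge\frac12\eta(1-\theta)-\varepsilon\eta\ge\frac{15}{36}\eta$. Let $u=S_{1,1}z$. The vector $z-u\in\partial f_1(u)$ is a convex combination of the gradients of the pieces active at $u$. By (2.5), $\|z-u\|^2\le\frac29\eta\le\frac1{144}$, and so
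$$L_2(u)\ge\tfrac{15}{36}\eta-\tfrac29\eta=\tfrac7{36}\eta,\qquad L_1(u)\le\eta\big(\eta+\tfrac1{12}\big)\le\tfrac4{36}\eta.$$
Hence only pieces $L_n$ with $n\ge2$ are active at $u$. It follows that $\langle z-u,e''\rangle=\varepsilon$, and $\rho_1(z)\ge\varepsilon$.

In both cases $\rho(z)\ge(162\,b)^{-1/2}N^{-1/4}$. As $R\le12$ and $12\sqrt{162}<153$, the theorem follows. □

The matching upper bound holds for any index set.

**Theorem 2.2.** *Suppose that $r_{(n,i)}\ge a\ge1$ for all $n,i$ and that, for some $\kappa>0$,*
$$-G_i(u,p)\ge\kappa\rho_i(u)^2,\quad\forall u\in C,\ p\in F,\ i\in\Lambda.\tag{2.7}$$
*Then the sequence (1.3) converges strongly to $P_Fx_1$, and*
$$\min_{n\le N}\rho(x_n)\le R\Big(\sqrt{\frac2{\kappa a}}\,N^{-1/4}+2N^{-1/2}\Big).$$
*Condition (2.7) holds with $\kappa=1$ for convex minimization problems. It holds with $\kappa=\min\{\alpha,1/2\}$ if $G_i(x,y)=\langle B_ix,y-x\rangle$ and every $B_i:C\to H$ is $\alpha$-inverse strongly monotone.*

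*Proof.* Lemma 1.3(1) and (2.7) give $\rho_i(u_{(n,i)})^2\le R\delta_n/(\kappa a)$. Since $\rho_i$ is $1$-Lipschitz,
$$\rho(x_n)\le\sqrt{R\delta_n/(\kappa a)}+\delta_n.$$
By Lemma 1.3(3), $\delta_n\le2RN^{-1/2}$ for some $n\le N$. This proves the estimate, and Lemma 1.3(4) gives convergence.

To verify (2.7), drop the index $i$ and put $v=S_1u$. By (1.2), $\|u-v\|^2\le G(v,u)$. For a minimization problem this gives
$$\|u-v\|^2\le f(u)-f(v)\le f(u)-f(p)=-G(u,p).$$
In the second case, $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ on $C$. Using $\langle Bp,v-p\rangle\ge0$, we find
$$\|u-v\|^2\le\langle Bu,u-v\rangle\le\|Bu-Bp\|\,\|u-v\|+\langle Bp,u-p\rangle.$$
Thus $\|u-v\|^2\le\|Bu-Bp\|^2+2\langle Bp,u-p\rangle$. On the other hand, $-G(u,p)\ge\alpha\|Bu-Bp\|^2+\langle Bp,u-p\rangle$, and both terms are nonnegative. □

The two theorems determine the dependence on both $N$ and the step size.

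**Corollary 2.3.** *Let $W(N,r)$ be the supremum of $R^{-1}\min_{n\le N}\rho(x_n)$ over all runs of (1.3) with $r_{(n,i)}\equiv r$ and $R>0$, on pairs of convex minimization problems with a common solution in any Hilbert space. If $N\ge4$ and $1\le r\le\sqrt N$, then*
$$\frac1{153\sqrt r\,N^{1/4}}\le W(N,r)\le\frac4{\sqrt r\,N^{1/4}}.$$
*The same bounds hold if arbitrary families are allowed in place of pairs.*

*Proof.* Take $b=r$ in Theorem 2.1 and $a=r$, $\kappa=1$ in Theorem 2.2, and use $N^{-1/4}\le r^{-1/2}$. □

In Theorem 2.1, the function $f_1$ is obstructed by its own first cut. One might therefore expect a single problem to produce the same delay. The next result rules this out, even without (2.7).

**Theorem 2.4.** *Let the family consist of one bifunction $G$, and let the step size be a constant $r\ge1$. Then the sequence (1.3) satisfies*
$$\min_{n\le N}\rho(x_n)\le160\,RN^{-1/2},\quad\forall N\ge1.$$
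*In particular, it converges strongly to $P_{Sol(G)}x_1$.*

*Proof.* Replacing $G$ by $rG$ and using Lemma 1.2, we may assume $r=1$. The case $R=0$ is trivial. After a translation and a dilation we may also assume $x_1=0$ and $R=1$. Let $\varepsilon=\min_{n\le N}\rho(x_n)$, and suppose $\varepsilon>0$. Note that $\varepsilon\le\rho(x_1)\le1$. Write $u_n$ for the restricted resolvent and $d_n=u_n-x_n$, so that $\delta_n=\|d_n\|$.

*Step 1. A comparison inequality.* For $t>0$ put
$$z_t=S_{1/t}0,\qquad h(t)=\|z_t\|^2,\qquad D_n(t)=h(t)-\sigma_n.$$
We have $-tz_t\in Az_t$. Monotonicity against $0\in Ap$, where $p=P_F0$, gives $\|z_t\|\le1$. For $t<t'$, monotonicity gives $\langle t'z_{t'}-tz_t,z_t-z_{t'}\rangle\ge0$, that is,
$$\|z_t-z_{t'}\|^2\le\frac{t'-t}{t'+t}\big(h(t)-h(t')\big).\tag{2.8}$$
In particular, $h$ is nonincreasing and continuous. By Lemma 1.3, $D_n(t)$ is nonincreasing in $n$, and
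$$z_t\in C_n\ \Longrightarrow\ \|z_t-x_n\|^2\le D_n(t).\tag{2.9}$$

Write $C_n=C\cap Q_n$, where
$$Q_n=\{z\in H:\langle d_k,z-x_k\rangle\ge\delta_k^2/2,\ \forall k<n\}.$$
Lemma 1.3(1) gives $\langle d_k,p-x_k\rangle\ge\delta_k^2$. Constraints with $d_k=0$ are void, so $p\in C\cap\operatorname{int}Q_n$. The point $u_n$ minimizes $G(u_n,\cdot)+\langle d_n,\cdot\rangle$ on $C\cap Q_n$. The Moreau–Rockafellar sum rule [3, Chapter 16] applies because the indicator function of $Q_n$ is continuous at $p\in C$. It gives
$$-d_n=\omega_n+\nu_n,\qquad\omega_n\in Au_n,\quad\nu_n\in N_{Q_n}(u_n).$$
Thus $u_n=S_1(x_n-\nu_n)$, and $\varepsilon\le\rho(x_n)\le\delta_n+\|\nu_n\|$ for $n\le N$.

Suppose that $n\le N$ and that $Q_n$ contains the closed ball $B(z_t,m)$, where $m\ge0$. Then
$$\langle\nu_n,u_n-z_t\rangle\ge m\|\nu_n\|\ge m(\varepsilon-\delta_n).$$
Monotonicity and the identity $2\langle z_t,z_t-x_n\rangle=D_n(t)+\|z_t-x_n\|^2$ give
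$$\langle\omega_n,u_n-z_t\rangle\ge t\langle z_t,z_t-x_n-d_n\rangle\ge\tfrac t2D_n(t)-t\delta_n.$$
Adding these inequalities, we obtain
$$\langle d_n,z_t-x_n\rangle\ge\delta_n^2-(t+m)\delta_n+m\varepsilon+\tfrac t2D_n(t).\tag{2.10}$$

*Step 2. A ball survives the first $N$ cuts.* Put $\tau=\varepsilon/4$ and $m=\varepsilon/8$. We claim that $B(z_\tau,m)\subset Q_n$ for all $n\le N+1$. This is clear for $Q_1=H$. If it holds for some $n\le N$, then $D_n(\tau)\ge0$ by (2.9), and (2.10) gives
$$\langle d_n,z_\tau-x_n\rangle\ge\delta_n^2-\tfrac38\varepsilon\delta_n+\tfrac18\varepsilon^2=\tfrac12\delta_n^2+m\delta_n+\tfrac12\big(\delta_n-\tfrac\varepsilon2\big)^2.$$
So the ball lies in $Q_{n+1}$, which proves the claim.

The middle expression is at least $23\varepsilon^2/256\ge\tau^2$. Hence $\delta_n^2D_n(\tau)\ge\tau^4$ by (2.9). Using Lemma 1.3(3), we find for $n\le N$ that
$$D_n(\tau)^2-D_{n+1}(\tau)^2\ge D_n(\tau)(\sigma_{n+1}-\sigma_n)\ge\tau^4/4.$$
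Summing over the indices concerned gives
$$\#\{n\le N:D_n(\tau)<2\tau\}\le16\tau^{-2}.\tag{2.11}$$

*Step 3. Other points of the path.* We show that, for $n\le N$ and $t>0$,
$$D_n(t)\ge t\ \Longrightarrow\ z_t\in C_n\ \text{ and }\ \delta_n\|z_t-x_n\|\ge\tfrac t4D_n(t).\tag{2.12}$$
Indeed, $D_k(t)\ge t$ for all $k\le n$. If $z_t\in C_k$, then (2.10) with $m=0$ gives
$$\langle d_k,z_t-x_k\rangle\ge\tfrac12\delta_k^2+\tfrac12(\delta_k-t)^2,$$
so $z_t\in C_{k+1}$. By induction, $z_t\in C_n$. Applying (2.10) once more, we get
$$\langle d_n,z_t-x_n\rangle\ge-\tfrac14t^2+\tfrac t2D_n(t)\ge\tfrac t4D_n(t).$$

*Step 4. The remaining indices.* The function $g(t)=h(t)-t$ is continuous and decreases strictly to $-\infty$. Define $\tau<t_{-1}<t_0<t_1<\cdots$ by $g(t_j)=g(\tau)-2^j\tau$. Each $n\le N$ with $D_n(\tau)\ge2\tau$ belongs to one of the sets
$$I_j=\{n\le N:2^j\tau\le g(\tau)-\sigma_n<2^{j+1}\tau\},\qquad j\ge0.$$

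Fix $n\in I_j$. Put $t=t_{j-1}$, $D=D_n(t)$ and $\beta_j=1-t_{j-1}/t_{j+1}$. Choose $t'\in[t_j,t_{j+1})$ with $g(t')=\sigma_n$. Then
$$D_n(t')=t',\qquad D=h(t)-h(t')+t'\ge t+2^{j-1}\tau,\qquad t'-t\le\beta_jt'.$$
By (2.12) and (2.9), $\|z_{t'}-x_n\|^2\le t'\le t+\beta_jt'$. By (2.8), $\|z_t-z_{t'}\|^2\le\beta_j(h(t)-h(t'))$. Together these give
$$\|z_t-x_n\|^2\le2(t+\beta_jD).$$
Now (2.12), applied to $t$, yields
$$\frac4{\delta_n^2}\le\frac{128}{tD^2}+\frac{128\beta_j}{t^2D}\le\frac{512}{4^j\tau^3}+\frac{256}{2^j\tau^2}\Big(\frac1{t_{j-1}}-\frac1{t_{j+1}}\Big).$$

The set $I_j$ consists of consecutive integers. On it, $\sigma_n$ varies by at most $2^j\tau$ and increases by at least $\delta_n^2/4$ at each step. Therefore
$$\#I_j\le1+\frac{512}{2^j\tau^2}+\frac{256}\tau\Big(\frac1{t_{j-1}}-\frac1{t_{j+1}}\Big).$$
The set $I_j$ is empty unless $2^j\le1/\tau$, so at most $\tau^{-2}$ of these sets are nonempty. The differences in parentheses telescope and have sum at most $2/\tau$. Including (2.11), we conclude that
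$$N\le(16+1+1024+512)\tau^{-2}=24848\,\varepsilon^{-2}<160^2\varepsilon^{-2}.$$
This is the stated bound. Convergence follows from Lemma 1.3(4). □

For completeness, we show that (2.7) cannot simply be deleted from Theorem 2.2.

**Example 2.5.** Let $C=\{(\xi,\zeta)\in\mathbb R^2:4\zeta\le\xi\}$ and $G_i(x,y)=\langle B_ix,y-x\rangle$, where
$$B_1(\xi,\zeta)=(\zeta,-\xi),\qquad B_2(\xi,\zeta)=(0,\zeta).$$
Both operators are monotone, $Sol(G_1)=\{(4\zeta,\zeta):\zeta\ge0\}$, and $F=\{0\}$. Take unit step sizes and $x_1=(16,4)$. Then $u_{(1,1)}=x_1$, $u_{(1,2)}=(16,2)$ and $x_2=(16,3)$.

Put $\zeta_n=3(3/4)^{n-2}$. By induction, for $n\ge2$,
$$x_n=(10+2\zeta_n,\zeta_n),\qquad u_{(n,1)}=(10+\zeta_n,\zeta_n),\qquad u_{(n,2)}=(10+2\zeta_n,\zeta_n/2).$$
Indeed, these points lie in $C_n$. The vector $x_n-u_{(n,i)}-B_iu_{(n,i)}$ vanishes for $i=2$. For $i=1$ it equals $(0,10+\zeta_n)$, an outer normal to the active constraint $\zeta\le\zeta_n$. The new cuts are $\xi\le10+2\zeta_{n+1}$ and $\zeta\le\zeta_{n+1}$, and their corner is $x_{n+1}$. Thus $x_n\to(10,0)\notin F$.

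The argument in [14] establishes $G_i(y,\bar x)\le0$ at the limit $\bar x$ only for $y\in\bigcap_nC_n$, and then uses it for all $y\in C$. That is the step which fails here.

*Remark* 2.6. Theorem 2.1 is also a lower bound for the general scheme of [14, Theorem 2.1], which contains (1.3) as a special case. Its functions depend on $N$ and on the prescribed step sizes, and its dimension grows with $N$. We make no claim about the sharp order in a fixed dimension or for adaptively chosen step sizes. We also do not prove that the order in Theorem 2.4 is optimal; the separation between one problem and two does not need this.
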